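\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Coherent artifacts in FROG]{Coherent artifacts in FROG measurements of analytic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-shot frequency-resolved optical gating (FROG) device records the average of the traces of many pulses. When a single pulse reproduces this average, the pulse train is taken to be stable. We examine this rule for second-harmonic FROG. For complete traces of analytic signals in $\CC^N$, and a fitting signal with no zero Fourier coefficient in its band, we prove that the rule fails exactly when the spectral phase is a nontrivial staircase $\phi\lfloor\beta_1l+\beta_0\rfloor$, up to signs and a linear term. For every other such signal, the mean square fluctuation of the train is at most a constant times the FROG error. The constant depends on the signal and can be exponentially large in $N$. On the real line we prove the rule for every square integrable spectrum that begins with a smooth chirped edge of power type and has no hole as wide as that edge. There the pulses of the train are arbitrary, apart from a moment condition.
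\end{abstract}
\maketitle

\section{Introduction}

Phase retrieval (PR) asks for a signal when only intensities can be measured. In ultrafast optics the standard intensities are those of second-harmonic frequency-resolved optical gating (FROG) \cite{Trebino}. The {\bf FROG trace} of an $N$-periodic signal $\z=(z_0,\ldots,z_{N-1})\in\CC^N$ is
\begin{equation}\label{trace}
T_{k,m}(\z)=\Big|\sum_{j=0}^{N-1}z_jz_{j+m}e^{-2\pi\ii kj/N}\Big|^2
=\frac1{N^2}\Big|\sum_{l=0}^{N-1}\hat z_l\hat z_{k-l}e^{2\pi\ii lm/N}\Big|^2,
\end{equation}
where $0\le k,m<N$ and $\hat z_l=\sum_jz_je^{-2\pi\ii lj/N}$ is the discrete Fourier transform (DFT). The entries with $L\mid m$ are the $[N,L]$-FROG measurements.

Put $n=\lfloor N/2\rfloor$. The signal $\z$ is {\bf analytic} if $\hat z_l=0$ for $n<l<N$, the coefficient $\hat z_0$ is real, and for even $N$ the coefficient $\hat z_n$ is real too (\cite{Marple}, \cite[Proposition 2.1]{LMH}). The following uniqueness results are due to Bendory, Edidin and Eldar, and to Li, Ma and Han.

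\begin{theo}[\cite{BEE,LMH}]\label{old}
Up to trivial ambiguities, a generic $B$-bandlimited signal with $B\le N/2$ is determined by $3B$ of its $[N,L]$-FROG measurements if $N/L\ge4$ is an integer. A generic analytic signal of even length is determined by $3N/2+1$ of them if $L$ is odd and $\lceil N/L\rceil\ge5$.
\end{theo}

These results, like those in \cite{BSE,SST} and the convex recovery guarantees in \cite{Pinilla}, assume that the data come from one pulse. A multi-shot device averages over a train of pulses, whose shapes may differ. Such an average can suggest a pulse that the laser never emitted. This effect is the \emph{coherent artifact} \cite{Ratner,Rhodes}. An important argument for FROG is that it exposes the artifact: in simulations the averaged trace of an unstable train is not fitted by a single pulse, and so a good fit is used as evidence of stability \cite{Jafari,Ratner,Rhodes}. For numerical reconstruction of partially coherent pulses see \cite{BC}. We know of no proof of this rule, and the purpose of this paper is to find out when it holds.

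A {\bf pulse train} is a random analytic signal $\Z\in\CC^N$ with $\E\|\Z\|^4<\infty$, and its values are called shots. Let $\OO(\z)$ be the set of signals whose DFT is $(ce^{\ii\gamma l}\hat z_l)_l$ or $(ce^{\ii\gamma l}\overline{\hat z_l})_l$, with $c\in\CC$ and $\gamma\in\R$. These differ from $\z$ only by energy, rotation, translation and reflection. The {\bf FROG error} and the {\bf fluctuation} of $\Z$ about $\z$ are
\[
\eps(\Z,\z)=\max_{k,m}\big|\E T_{k,m}(\Z)-T_{k,m}(\z)\big|,\qquad
V(\Z,\z)=\E\big[\|\Z\|^2\dist(\Z,\OO(\z))^2\big].
\]
The rule says that $\eps=0$ implies $V=0$. This is stronger than uniqueness, since $\z$ now competes with all probability distributions on signals.

We say that an analytic signal has {\bf full spectrum} if $\hat z_0,\ldots,\hat z_n\neq0$. Such a signal is a {\bf staircase signal} if
\begin{equation}\label{stair}
\hat z_l=r_l\exp\big(\ii(c_0+c_1l+\phi\lfloor\beta_1l+\beta_0\rfloor)\big),\qquad 0\le l\le n,
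\end{equation}
where all parameters are real, $\phi\notin\pi\mathbb Z$, and $l\mapsto\lfloor\beta_1l+\beta_0\rfloor$ is not affine on $\{0,\ldots,n\}$. Our first main result shows that these are the only exceptions to the rule.

\begin{theo}\label{main1}
Let $N\ge4$ and let $\z\in\CC^N$ be an analytic signal with full spectrum.

{\rm(i)} If $\z$ is not a staircase signal, then there is a constant $C_\z$ such that
\[
V(\Z,\z)\le C_\z\,\eps(\Z,\z)\qquad\text{for every pulse train }\Z.
\]

{\rm(ii)} If $\z$ is the staircase signal \eqref{stair}, then a pulse train has $\eps(\Z,\z)=0$ if and only if
\[
\hat Z_l=\kappa\,r_l\exp\big(\ii(\gamma_0+\gamma_1l+\Phi\lfloor\beta_1l+\beta_0\rfloor)\big),\qquad0\le l\le n,
\]
for real random variables $\kappa,\gamma_0,\gamma_1,\Phi$ with $\E\kappa^4=1$ and $\E[\kappa^4\cos\Phi]=\cos\phi$. Some of these trains have $V(\Z,\z)>0$.
\end{theo}

No genericity is assumed, and both parities of $N$ are covered. Unlike Theorem \ref{old}, the result uses the complete trace. The linear rate in (i) is optimal, but $C_\z$ can be exponentially large in $N$ (Proposition \ref{large}).

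Our second main result concerns pulses on the real line. Up to a constant factor, the FROG trace of the pulse with spectrum $f\in L^2(\R)$ is
\[
I_f(\omega,\tau)=\Big|\int_\R f(s)f(\omega-s)e^{\ii s\tau}\,ds\Big|^2 .
\]
A \emph{hole} of $f$ is a bounded component of $\R\setminus\supp f$.

\begin{theo}\label{main2}
Let $f\in L^2(\R)$ vanish on $(-\infty,\omega_0)$. Suppose that for some $\alpha\ge0$ and $\delta>0$,
\begin{equation}\label{edge}
f(\omega_0+s)=s^\alpha\rho(s)e^{\ii\theta(s)},\qquad0<s\le\delta,
\end{equation}
where $\rho,\theta\in C^\infty[0,\delta]$ are real, $\rho>0$ and $\theta'$ is strictly monotone. Suppose also that every hole of $f$ is shorter than $\delta$. If $g$ is a random element of $L^2(\R)$ with $\E\|g\|_2^4<\infty$ and $\E I_g=I_f$, then almost surely $g(s)=ce^{\ii\gamma s}f(s)$ or $g(s)=ce^{\ii\gamma s}\overline{f(s)}$, with random $c\in\CC$ and $\gamma\in\R$.
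\end{theo}

Nothing is assumed about the support or the regularity of the shots, and $f$ may be arbitrarily rough beyond its edge. If there are no holes then $\delta$ can be taken as small as we like, and $\theta''(0)\ne0$ gives the monotonicity. Examples in Section \ref{sec2} show that the conclusion can fail without the one-sided spectrum, without the chirp, or without the condition on holes.

Working inwards from the edge of the spectrum is the idea of \cite{BEE,LMH}. Their recursion solves for one coefficient at a time, which is not possible when the coefficients are random. We work instead with Gram matrices of products of coefficients. The use of positivity to pin down a Gram matrix is familiar from PhaseLift \cite{CSV} and sensor network localization \cite{SoYe}. The staircases come from the balanced words of Morse and Hedlund \cite{MH}.

\vspace{3mm}
\noindent{\bf Outline of the paper.} Section \ref{sec2} rewrites the trace and constructs coherent artifacts. Section \ref{sec3} derives the two main theorems from a sequence of intermediate results. The remaining proofs are in Section \ref{sec4}, and Section \ref{sec5} lists what is left open.

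\section{The ambiguity of averaged FROG traces}\label{sec2}

For $b=(b_0,\ldots,b_n)\in\CC^{n+1}$, extended by zero, and integers $j,x\ge0$, define
\[
p_l=|b_l|^2,\qquad d_l=b_{l+1}\bar b_l,\qquad
C_{j,x}=\sum_{s+s'=x}b_{s+j}\bar b_s\,\bar b_{s'+j}b_{s'} .
\]
The forms $C_{j,x}$ are real, and
\begin{equation}\label{four}
\begin{aligned}
C_{l,0}&=p_0p_l,& C_{0,x}&=\sum_{s+s'=x}p_sp_{s'},\\
C_{l,1}&=2\Re(d_l\bar d_0),\qquad& C_{1,x}&=\sum_{s+s'=x}\Re(d_s\bar d_{s'}).
\end{aligned}
\end{equation}
Expanding the square gives, for $0\le k\le2n$,
\begin{equation}\label{row}
R_k(b,\tau):=\Big|\sum_lb_lb_{k-l}e^{\ii(l-k/2)\tau}\Big|^2=C_{0,k}+2\sum_{j=1}^{\min(k,n)}C_{j,k-j}\cos j\tau .
\end{equation}
The forms $C_{j,x}$, $p_ip_j$ and $\Re(d_i\bar d_j)$ are unchanged by conjugation of $b$ and by a \emph{linear phase} $b_l\mapsto e^{\ii(\gamma_0+\gamma_1l)}b_l$. A linear phase turns any $b$ into the DFT of an analytic signal.

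\begin{prop}\label{linear}
For analytic signals with DFT $(b,0,\ldots,0)$, the trace is a linear function of the $C_{j,x}$. Conversely, every $C_{j,x}$ is a linear function of the trace, except that for even $N$ this is asserted only for the sum of $C_{0,0}$ and $C_{0,2n}$, and not for each of them.
\end{prop}

\begin{proof}
By \eqref{trace}, $N^2T_{k,m}=R_k(b,2\pi m/N)$ unless $N$ is even and $k=0$. In that case
\[
N^2T_{0,m}=(p_0+(-1)^mp_n)^2=C_{0,0}+C_{0,2n}+2(-1)^mC_{n,0}.
\]
The sequences $m\mapsto\cos(2\pi jm/N)$, $0\le j\le n$, are linearly independent, and $C_{j,x}=0$ for $x>2(n-j)$. Now use \eqref{row}.
\end{proof}

The next proposition is the source of the exceptional signals.

\begin{prop}\label{affine}
Let $r_0,\ldots,r_n$ be nonzero reals and let $\nu_0,\ldots,\nu_n$ be integers. Put
\[
b(\Phi)=(r_le^{\ii\nu_l\Phi})_l,\qquad S_k=\{\nu_l+\nu_{k-l}:0\le l,\,k-l\le n\}.
\]
Then $R_k(b(\Phi),\tau)$ is a polynomial in $\cos\Phi$ of degree at most $\max S_k-\min S_k$, with equality for some $\tau$. If $\nu_l=\lfloor\beta_1l+\beta_0\rfloor$, then every $C_{j,x}(b(\Phi))$ is an affine function of $\cos\Phi$.
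\end{prop}

\begin{proof}
For $q\in S_k$ let $A_q(\tau)$ be the sum of $r_lr_{k-l}e^{\ii(l-k/2)\tau}$ over those $l$ with $\nu_l+\nu_{k-l}=q$. This is a nonzero trigonometric polynomial in $\tau/2$, and it is real by the symmetry $l\leftrightarrow k-l$. Hence
\[
R_k(b(\Phi),\tau)=\sum_{q,q'\in S_k}A_q(\tau)A_{q'}(\tau)\cos((q-q')\Phi).
\]
Since $A_{\max S_k}A_{\min S_k}\not\equiv0$, the first claim follows. If $\nu_l=\lfloor\beta_1l+\beta_0\rfloor$, then $S_k$ lies in $(\beta_1k+2\beta_0-2,\ \beta_1k+2\beta_0]$, which contains only two consecutive integers. So the second claim follows from \eqref{row}.
\end{proof}

\begin{exam}
For $N=7$, the trace of the signal with DFT $(1,1,\ii,\ii,0,0,0)$ is exactly the mean of the traces of the signals with DFTs $(1,1,1,1,0,0,0)$ and $(1,1,-1,-1,0,0,0)$.

The same computation works on the line. For real $r\in L^2(\R)$, the trace of $r(s)e^{\ii\Phi\lfloor\beta_1s+\beta_0\rfloor}$ is affine in $\cos\Phi$. Thus Theorem \ref{main2} can fail when the edge is not chirped.
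\end{exam}

\begin{exam}\label{gauss}
Let $f(s)=e^{-(1+\ii)s^2/2}$ and $g(s)=2^{1/4}e^{-(s-S)^2}$, where $S$ is normal with mean $0$ and variance $1/8$. An elementary computation, for which we claim no novelty, gives
\[
I_f=\frac{\pi}{\sqrt2}\,e^{-\omega^2/2-\tau^2/4},\qquad I_g=\pi e^{-(\omega-2S)^2-\tau^2/4},\qquad \E I_g=I_f.
\]
So without a spectral edge, unchirped pulses with a jittering center frequency can imitate a stable chirped pulse.
\end{exam}

\begin{exam}
If $f_1$ and $f_2$ are supported in $[0,1]$ and $[3,4]$, then the trace of $f_1+e^{\ii\Phi}f_2$ does not depend on $\Phi$ \cite{Keusters}. Hence some condition on holes is needed.
\end{exam}

\section{The Main Results}\label{sec3}

Both theorems are obtained in three steps.
\begin{itemize}
\item[(i)] The trace contains the autoconvolution of the power spectrum, and also its correlation with the power at the edge. Together these force all shots to have the same power spectrum up to a factor.
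\item[(ii)] A similar pair of identities controls the increments of the spectral phase.
\item[(iii)] In $\CC^N$ at most one random parameter then remains, and we decide when the trace detects it. On the line we propagate equality from the edge through the spectrum.
\end{itemize}

\subsection{Auxiliary results}
The following three lemmas are proved in Section \ref{lemmas}.

\begin{lem}\label{gram}
Fix real numbers $t_0,\ldots,t_q$. Suppose that vectors $v_0,\ldots,v_q$ in a real Hilbert space satisfy
\[
\big|\|v_l\|^2-t_l^2\big|\le\eps,\qquad\Big|\sum_{i+j=x}\big(\langle v_i,v_j\rangle-t_it_j\big)\Big|\le\eps
\]
for all $l$ and $x$. If $\eps$ is small, then $\langle v_i,v_j\rangle=t_it_j+O(\eps)$. The threshold and the constant depend only on $t$.
\end{lem}

The next lemma is the classical description of finite balanced words (\cite{MH}, \cite[Chapter 2]{Lothaire}). The one after it is Abel's inversion with a parameter.

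\begin{lem}\label{balanced}
Let $\nu_0,\ldots,\nu_n$ be integers, and let $S_k$ be as in Proposition \ref{affine}. If $\max S_k-\min S_k\le1$ for all $k$, then $\nu_l=\lfloor\beta_1l+\beta_0\rfloor$ for some real $\beta_0,\beta_1$.
\end{lem}

\begin{lem}\label{abel}
Let $\alpha\ge0$, let $J$ be a compact interval, and let $q\in C^\infty(J\times[0,\eta])$ satisfy $q(y,0)=1$. Then there is a continuous function $k$ with $k(y,0)=(\alpha+1)\partial_sq(y,0)$ and
\[
s^\alpha q(y,s)=s^\alpha+\int_0^s(s-v)^\alpha k(y,v)\,dv .
\]
\end{lem}

\subsection{Determination of two Gram matrices}
Let $\z$ have full spectrum, let $\Z$ be a pulse train, and write $\eps=\eps(\Z,\z)$. Put $b=(\hat Z_0,\ldots,\hat Z_n)$. Let $a$ be $(\hat z_0,\ldots,\hat z_n)$ multiplied by a linear phase so that $a_0,a_1>0$. A star denotes the value of a form at $a$; thus $d_0^*>0$. Implied constants depend only on $\z$.

\begin{theo}\label{twogram}
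Let $N\ge4$. If $\eps$ is below a threshold depending only on $\z$, then for all indices
\[
\E C_{j,x}=C_{j,x}^*+O(\eps),\quad
\E[p_ip_j]=p_i^*p_j^*+O(\eps),\quad
\E\,\Re(d_i\bar d_j)=\Re(d_i^*\overline{d_j^*})+O(\eps).
\]
\end{theo}

\begin{proof}
Regard random variables as vectors of the real Hilbert space with inner product $\langle\xi,\xi'\rangle=\E\,\Re(\xi\overline{\xi'})$.

By Proposition \ref{linear}, the first claim needs proof only for $C_{0,0}=p_0^2$ and $C_{0,2n}=p_n^2$ with $N$ even. Since $p_0p_1=C_{1,0}$ and $p_1^2=C_{0,2}-2C_{2,0}$, the Cauchy--Schwarz inequality gives
\[
\E p_0^2\ge(\E p_0p_1)^2/\E p_1^2=(p_0^*)^2+O(\eps).
\]
In the same way, $p_np_{n-1}=C_{1,2n-2}$ and $p_{n-1}^2=C_{0,2n-2}-2C_{2,2n-4}$ give $\E p_n^2\ge(p_n^*)^2+O(\eps)$. The sum $\E p_0^2+\E p_n^2$ is correct up to $O(\eps)$, and hence so is each term.

Next let $e=p_0/\|p_0\|$ and $v_l=p_l-\langle p_l,e\rangle e$. The first line of \eqref{four} gives
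\[
\langle p_l,e\rangle=p_l^*+O(\eps),\qquad\sum_{i+j=x}\langle v_i,v_j\rangle=O(\eps).
\]
Thus $\|\sum_lv_lt^l\|^2=O(\eps)$ for $0\le t\le1$. Interpolation at $n+1$ points yields $\|v_l\|^2=O(\eps)$, which proves the second claim.

In particular $\|d_l\|^2=\E[p_lp_{l+1}]=|d_l^*|^2+O(\eps)$. Now let $e=d_0/\|d_0\|$ and $v_l=d_l-\langle d_l,e\rangle e$. By the second line of \eqref{four}, $\langle d_l,e\rangle=\Re d_l^*+O(\eps)$, and the $v_l$ satisfy the hypotheses of Lemma \ref{gram} with $t_l=\Im d_l^*$ and error $O(\eps)$. This proves the third claim.
\end{proof}

\subsection{Determination of pulse trains in $\CC^N$}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\mathcal F$ be the real span of the quartic forms $C_{j,x}$, $p_ip_j$ and $\Re(d_i\bar d_j)$ on $\CC^{n+1}$. Let $\OO\subset\CC^{n+1}$ be the image of $\OO(\z)$ under the DFT. For (i) it suffices to find $F\in\mathcal F$ and $c>0$ with
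\begin{equation}\label{cert}
F(a)=0,\qquad F(b)\ge c\|b\|^2\dist(b,\OO)^2\quad\text{for all }b\in\CC^{n+1}.
\end{equation}
Indeed, for small $\eps$ Theorem \ref{twogram} then gives $V=O(\E F)=O(\eps)$. For the remaining $\eps$ we use $V\le\E\|\Z\|^4=\|\z\|^4+O(\eps)$, which holds because $\|b\|^4=\sum_xC_{0,x}$ is linear in the trace.

Modulo scalars and linear phases, a vector with no zero entry has the coordinates
\begin{equation}\label{coord}
p_l/p_0\quad(1\le l\le n),\qquad\psi_l=\arg(d_l/d_0)\quad(1\le l<n).
\end{equation}
We use the representative with $b_0=a_0$ and $b_1>0$. By invariance, homogeneity and compactness of the sphere, \eqref{cert} holds if $F\ge0$, the zero set of $F$ is $\OO$, and the Hessian of $F$ at $a$ in the coordinates \eqref{coord} is positive definite.

If some $d_m^*$ is not real, fix such an $m$ and write $d_l^*=\lambda_ld_0^*+\mu_ld_m^*$ with real $\lambda_l,\mu_l$. Otherwise take $m=0$, $\mu_l=0$ and $\lambda_l=d_l^*/d_0^*$. Define
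\[
u_l=p_0^*p_l-p_l^*p_0,\qquad w_l=d_l-\lambda_ld_0-\mu_ld_m,\qquad Q=\sum_{l\le n}u_l^2+\sum_{l<n}|w_l|^2\in\mathcal F .
\]
A nonzero $b$ with $Q(b)=0$ has moduli proportional to those of $a$. The kernel of the Hessian of $Q$ at $a$ is the common kernel of the differentials of the $u_l$ and $w_l$. It consists of the variations that fix all $p_l/p_0$ and satisfy
\begin{equation}\label{kernel}
d_l^*\dot\psi_l=\mu_ld_m^*\dot\psi_m\qquad(1\le l<n).
\end{equation}
We distinguish cases by the number of real lines through $0$ that are occupied by $d_0^*,\ldots,d_{n-1}^*$. A staircase signal occupies exactly two.

\vspace{2mm}
{\bf Case I: one line.} All $\mu_l$ vanish. So $Q=0$ determines every $\psi_l$, and \eqref{kernel} gives $\dot\psi_l=0$. Hence $F=Q$ satisfies \eqref{cert}.

\vspace{2mm}
{\bf Case II: at least three lines.} Some $l$ has $\lambda_l\mu_l\ne0$. At a zero of $Q$, the equality $|d_l|=|\lambda_ld_0+\mu_ld_m|$ forces $\cos\psi_m=\cos\psi_m^*$. The equations $w_i=0$ then show that the representative of $b$ is $a$ or $\bar a$. Since $d_l^*$ and $d_m^*$ are independent over $\R$, \eqref{kernel} gives $\dot\psi_m=0$, and then all $\dot\psi_i=0$. Again $F=Q$ works.

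\vspace{2mm}
{\bf Case III: two lines.} Let $\varphi=\arg d_m^*\notin\pi\mathbb Z$. Put $\chi_l=0$ if $d_l^*$ is real and $\chi_l=1$ otherwise, and let $\nu_l=\chi_0+\cdots+\chi_{l-1}$. Then $a=b(\varphi)$ for a family $b(\Phi)$ as in Proposition \ref{affine}. The equations $w_l=0$ tie $d_l$ to $d_0$ when $\chi_l=0$, and to $d_m$ when $\chi_l=1$. So the zeros of $Q$ are the vectors $b(\Phi)$ up to scalars and linear phases. By \eqref{kernel}, the kernel of the Hessian is the tangent line of this curve. On the curve, $p_0^2$ is constant and $\Re(d_m\bar d_0)$ is a nonzero multiple of $\cos\Phi$.

Suppose first that $\z$ is the staircase signal \eqref{stair}. Then $\lfloor\beta_1l+\beta_0\rfloor$ equals $\pm\nu_l$ plus an affine function. After reparametrization, the zeros of $Q$ are therefore the vectors displayed in (ii). If $\eps=0$, then $\E Q=0$ by Theorem \ref{twogram}, so almost every shot has this form. The values of $\E p_0^2$ and $\E\,\Re(d_m\bar d_0)$ give the two moment conditions. The converse follows from Propositions \ref{linear} and \ref{affine}. Taking $\kappa=1$ and $\Phi\in\{0,\pi\}$ with probabilities $(1\pm\cos\phi)/2$ gives a train with $\eps=0$. Its shots occupy one line only, so none lies in $\OO$. This proves (ii).

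Suppose now that $\z$ is not a staircase signal. By Lemma \ref{balanced} there is a least $k$ with $\max S_k-\min S_k\ge2$. Since $S_k\subset S_{k-1}+\{0,1\}$, this difference equals $2$. By Proposition \ref{affine}, for some $\tau$ the form $R_k(\cdot,\tau)\in\mathcal F$ is a polynomial of degree exactly two in $\cos\Phi$ along the curve. Combining it with $p_0^2$ and $\Re(d_m\bar d_0)$, we obtain $G\in\mathcal F$ with
\[
G(b(\Phi))=(\cos\Phi-\cos\varphi)^2 .
\]

The forms $p_0u_l$, $\Re(w_l\bar d_0)$ and $\Re(w_l\bar d_m)$ lie in $\mathcal F$ and vanish on the curve. Their differentials at $a$ span the annihilator of its tangent line, because $d_0^*$ and $d_m^*$ are independent over $\R$. Subtracting a combination of them from $G$, we may assume that $dG(a)=0$. The Hessian of $G$ along the tangent line is then $2\sin^2\varphi>0$. So $G+KQ$ has a positive definite Hessian for some $K>0$, and is positive off $\OO$ in a neighborhood of $\OO$ in the unit sphere. Increasing $K$ preserves this. On the compact complement of that neighborhood, $G>0$ wherever $Q=0$. Hence $F=G+KQ$ satisfies \eqref{cert} for large $K$.
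\end{proof}

\begin{rem}
The power of $\eps$ in (i) cannot be raised. Change $\hat z_0$ by $\pm t$ with equal probabilities. Then $\eps=O(t^2)$, while $V\ge ct^2$ for small $t$.
\end{rem}

The next result, proved in Section \ref{prooflarge}, limits what a small nonzero FROG error can certify.

\begin{prop}\label{large}
There is $c>0$ with the following property. For all large $N$ there are an analytic signal $\z$ with full spectrum, not a staircase signal, and a pulse train $\Z$ such that $V(\Z,\z)\ge c\|\z\|^4$ and $\eps(\Z,\z)\le e^{-cN}\|\z\|^4$.
\end{prop}

\subsection{Determination of pulse trains on the line}
Let $f$ and $g$ be as in Theorem \ref{main2}. By shifting and scaling both, and multiplying $f$ by a linear phase, we may assume that
\[
\omega_0=0,\qquad\rho(0)=1,\qquad\theta(0)=\theta'(0)=0 .
\]
For $y\in\R$ put $g_y(s)=g(s+y)\overline{g(s)}$, and define $f_y$ likewise. For fixed $\omega$, the function $I_g(\omega,\cdot)$ is the Fourier transform of $y\mapsto(g_y*\overline{g_y})(\omega-y)$, whose $L^1$ norm is at most $\|g\|_2^4$. Moreover $y\mapsto g_y$ is continuous into $L^1(\R)$. So $\E I_g=I_f$ implies
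\begin{equation}\label{basic}
\E[g_y*\overline{g_y}]=f_y*\overline{f_y}\quad\text{in }L^1(\R),\qquad\text{for every }y\in\R .
\end{equation}
The three steps are the following propositions, proved in Sections \ref{proofA}--\ref{proofC}.

\begin{prop}\label{A}
There is a random $\kappa\ge0$ with $\E\kappa^4=1$ such that $|g|=\kappa|f|$ almost surely.
\end{prop}

\begin{prop}\label{B}
Suppose that $|g|=|f|$ almost surely. Then there is a nonrandom $\ell>0$ such that almost surely $g$ or $\bar g$ equals $f$ times a linear phase on $(0,\ell)$.
\end{prop}

\begin{prop}\label{C}
Suppose that almost surely $|g|=|f|$ on $\R$ and $g=f$ on a fixed interval $(0,\ell)$. Then $g=f$ almost surely.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main2}]
With $\kappa$ from Proposition \ref{A}, multiply the probability measure by $\kappa^4$ and replace $g$ by $g/\kappa$. This preserves $\E I_g$ and discards only zero shots. Conjugation and linear phases do not change $I_g$. So by Proposition \ref{B} we may modify each shot in these ways to get $g=f$ on $(0,\ell)$. Proposition \ref{C} finishes the proof.
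\end{proof}

\section{The Proofs}\label{sec4}

\subsection{Proofs of Lemmas \ref{gram}--\ref{abel}}\label{lemmas}

\begin{proof}[Proof of Lemma \ref{gram}]
The case $t=0$ is immediate. Otherwise let $m$ be the first index with $t_m\ne0$. Put
\[
e=\operatorname{sgn}(t_m)\frac{v_m}{\|v_m\|},\qquad w_l=v_l-t_le,\qquad\xi_l=\langle w_l,e\rangle,\qquad\Omega=\max_l\|w_l\| .
\]
Then $\|w_l\|=O(\sqrt\eps)$ for $l\le m$, and the hypotheses become
\begin{equation}\label{g1}
\|w_l\|^2+2t_l\xi_l=O(\eps),\qquad\sum_{i+j=x}\big(2t_i\xi_j+\langle w_i,w_j\rangle\big)=O(\eps).
\end{equation}

We show by induction on $l\ge0$ that $|\xi_l|+\|w_l\|^2=O(\eps+\sqrt\eps\,\Omega)$. Take $x=m+l$. The linear terms are $2t_m\xi_l$ and multiples of $\xi_j$ with $j<l$. In a term $\langle w_i,w_j\rangle$, either one index is at most $m$, and the term is $O(\sqrt\eps\,\Omega)$, or both indices are less than $l$. This bounds $\xi_l$, and the first relation in \eqref{g1} then bounds $\|w_l\|^2$.

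It follows that $\Omega^2=O(\eps+\sqrt\eps\,\Omega)$, so $\Omega^2=O(\eps)$. Now \eqref{g1} gives $t*\xi=O(\eps)$. Convolution with $t\ne0$ is injective, and hence $\xi=O(\eps)$. Finally,
\[
\langle v_i,v_j\rangle-t_it_j=t_i\xi_j+t_j\xi_i+\langle w_i,w_j\rangle=O(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{balanced}]
The hypothesis says that increments of $\nu$ over intervals of equal length differ by at most $1$. Let $P$ and $P'$ be increments over intervals of lengths $p\ge p'\ge1$. We claim that $|Pp'-P'p|<p+p'$. This is clear for $p=p'$. Otherwise split the first interval into parts of lengths $p'$ and $p-p'$. The first part contributes at most $p'$, and the second less than $p$, by induction on $p+p'$.

Thus every number $(P-1)/p$ is less than every number $(P'+1)/p'$. Choose $\beta_1$ strictly between these two finite sets. Then the numbers $\nu_l-\beta_1l$ differ pairwise by less than $1$. Their maximum is the required $\beta_0$.
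\end{proof}

\begin{proof}[Proof of Lemma \ref{abel}]
Convolution with $s^\beta$, $\beta>-1$, is injective on $L^1(0,\eta)$, since a further convolution with a power turns it into repeated integration. Write $q=1+s\tilde q$ and take an integer $m>\alpha+1$. After convolution with $s^{m-\alpha-2}$, the required identity reads
\[
c\int_0^s(s-v)^{m-1}k(y,v)\,dv=s^m\int_0^1(1-v)^{m-\alpha-2}v^{\alpha+1}\tilde q(y,sv)\,dv,
\]
with a constant $c>0$. The right side is smooth and vanishes to order $m$ at $s=0$. So a multiple of its $m$-th derivative is a solution $k$. Comparing the coefficients of $s^{\alpha+1}$ in the original identity gives $k(y,0)$.
\end{proof}

\subsection{Proof of Proposition \ref{large}}\label{prooflarge}
Take $f$ and $g$ from Example \ref{gauss}. Put $a_l=f((l-n/2)/\sqrt n)$ and $b_l=g((l-n/2)/\sqrt n)$, at first for all $l\in\mathbb Z$. Poisson summation gives, uniformly in $k$, $S$ and $|\tau|\le\pi$,
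\[
R_k(b,\tau)=n\,I_g\big((k-n)/\sqrt n,\ \sqrt n\,\tau\big)+O(e^{-cn}),
\]
and similarly for $a$. Hence $\E R_k(b,\tau)=R_k(a,\tau)+O(e^{-cn})$. Here $c>0$ may decrease from line to line.

Now truncate to $0\le l\le n$, and apply linear phases to get analytic signals $\z$ and $\Z$. For $a$, and for shots with $|S|\le\sqrt n/4$, the truncation changes $R_k$ by $O(e^{-cn})$, and $T_{0,m}=O(e^{-cn})$. The other shots have probability $O(e^{-cn})$ and norm $O(n^{1/4})$. So $\eps(\Z,\z)\le e^{-cN}\|\z\|^4$ for large $N$.

For $|S|\le1$, Riemann sums show that $\|b\|/\|a\|\to1$. They also show that the angle between $(|a_l|)$ and $(|b_l|)$ stays bounded away from zero, because $|f|$ and $|g|$ have different widths. Thus $V(\Z,\z)\ge c\|\z\|^4$. Finally, the numbers $a_{l+1}\bar a_l$ occupy $n\ge3$ lines, so $\z$ is not a staircase signal. \qed

\subsection{Proof of Proposition \ref{A}}\label{proofA}
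For $y=0$, \eqref{basic} says that $\E[|g|^2*|g|^2]=|f|^2*|f|^2$. The right side vanishes on $(-\infty,0)$, and so $g$ vanishes there almost surely. Put
\[
D_g(y,\lambda)=\int_0^\infty g_y(s)e^{-\lambda s}\,ds,\qquad M_g(\lambda)=D_g(0,\lambda),\qquad\lambda>0.
\]
The Laplace transform of \eqref{basic} is
\begin{equation}\label{laplace}
\E|D_g(y,\lambda)|^2=|D_f(y,\lambda)|^2 .
\end{equation}
In particular $X_\mu=M_g(\mu)/M_f(\mu)$ satisfies $\E X_\mu^2=1$ for every $\mu>0$.

As a substitute for the power of a shot at the edge, define
\[
U_\lambda(g)=\frac1{c_\lambda}\int_0^\infty|g(s)|^2s^{-\alpha}e^{-\lambda s}\,ds,\qquad c_\lambda=\int_0^\infty s^\alpha e^{-\lambda s}\,ds .
\]
There is a positive measure $\sigma$ on $[0,\infty)$ with $s^{-\alpha}=\int e^{-vs}d\sigma(v)$. Hence $c_\lambda U_\lambda(g)=\int M_g(\lambda+v)\,d\sigma(v)$. Minkowski's inequality, \eqref{laplace} and \eqref{edge} give
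\begin{equation}\label{Uupper}
\big(\E U_\lambda(g)^2\big)^{1/2}\le U_\lambda(f)\longrightarrow1\qquad(\lambda\to\infty).
\end{equation}

Fix $\mu>0$. We have
\[
e^{-\mu y/2}D_g(y,\lambda+\mu/2)=\int g(s+y)e^{-\mu(s+y)/2}\cdot\overline{g(s)}e^{-\lambda s}\,ds .
\]
By the inequalities of Young and Cauchy--Schwarz,
\[
c_\lambda^{-2}\int_\R e^{-\mu y}|D_g(y,\lambda+\mu/2)|^2dy\le c_\lambda^{-2}M_g(\mu)\Big(\int|g|e^{-\lambda s}ds\Big)^2\le M_g(\mu)U_\lambda(g).
\]
By \eqref{laplace}, the expectation of the left side is the same expression with $f$ in place of $g$. That expression tends to $M_f(\mu)$, because $c_\lambda^{-1}\overline{f(s)}e^{-\lambda s}$ is an approximate identity by \eqref{edge}. Thus $\liminf_{\lambda\to\infty}\E[X_\mu U_\lambda(g)]\ge1$.

Together with \eqref{Uupper} this gives $\E(X_\mu-U_\lambda(g))^2\to0$. So $X_\mu$ is almost surely equal to a random variable $\kappa^2$ that does not depend on $\mu$. Using rational $\mu$ and the uniqueness of the Laplace transform, we get $|g|^2=\kappa^2|f|^2$. \qed

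\subsection{Proof of Proposition \ref{B}}\label{proofB}
On $(0,\delta)$ write $A=|f|$ and $u=g/A$, so that $|u|=1$. Put
\[
W=A(s)A(s+y)A(s')A(s'+y),\qquad K_g=\big|u(s+y)\overline{u(s)}-u(s'+y)\overline{u(s')}\big|^2 .
\]
Subtracting \eqref{basic} from $|f_y|*|f_y|$ gives
\begin{equation}\label{K}
\int_0^xW\,\E K_g\,ds=\int_0^xWK_f\,ds,\qquad s'=x-s,
\end{equation}
for all $x,y>0$ with $x+y<\delta$; both sides are continuous in $x$. If $u=e^{\ii\Theta}$, then
\[
K_g=4\sin^2(\Delta_\Theta/2),\qquad\Delta_\Theta=\Theta(s+y)-\Theta(s)-\Theta(s'+y)+\Theta(s').
\]
In particular $K_f\le Cy^2(s-s')^2$.

\subsubsection{The shots have a derivative}
Let $J\subset(0,\delta/3)$ be a compact interval. Integrating \eqref{K} in $x$ gives $\E\iint_{J\times J}K_g=O(y^2)$. By Fatou's lemma, for almost every shot there are a sequence $y\to0$ and constants $c_y$ such that
\[
\|u(\cdot+y)-c_yu\|_{L^2(J)}=O(y).
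\]
Pair this with a smooth function supported inside $J$ and not orthogonal to $u$. We obtain $c_y=1+O(y)$. So the difference quotients of $u$ are bounded in $L^2(J)$ along the sequence. Hence $u=e^{\ii\Theta}$ with $\Theta\in H^1_{\rm loc}(0,\delta/3)$. Put $\psi=\Theta'$.

Integrate \eqref{K} over $0<x<X$, where $X\le\delta/3$, divide by $y^2$, and let $y\to0$. Fatou's lemma gives
\begin{equation}\label{cable}
\iint_{\substack{s,s'>0\\ s+s'<X}}A(s)^2A(s')^2\Big[\E(\psi(s)-\psi(s'))^2-(\theta'(s)-\theta'(s'))^2\Big]ds\,ds'\le0 .
\end{equation}
Let $m_X$ be the mean of $\psi$ on $J_X=(X/8,X/2)$. There $A$ is comparable to $X^\alpha$, so \eqref{cable} implies $\E\int_{J_X}(\psi-m_X)^2\le CX^3$. Since $J_X\cap J_{X/2}$ has length $X/8$, it follows that $\E(m_X-m_{X/2})^2\le CX^2$. Therefore $m_X$ converges almost surely along $X=2^{-j}\delta/3$. After multiplying each shot by a linear phase, the limit is $0$. Summing over these scales, we get for all small $x$
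\begin{equation}\label{camp}
\E\int_0^x\psi(s)^2\,ds\le Cx^3 .
\end{equation}

\subsubsection{The phase is a random multiple of $\theta$}
Put $s=xv$ and $s'=x(1-v)$. Then
\[
\Big|\frac{\Delta_\Theta}{x}-(2v-1)\psi(y)\Big|\le\frac1x\int_0^x\big(|\psi(y+t)-\psi(y)|+|\psi(t)|\big)\,dt .
\]
Let $y$ range over a small fixed interval $(0,y_0)$. By \eqref{camp} and the continuity of translations, the right side tends to $0$ as $x\to0$, in $L^2$ with respect to $v$, $y$ and the probability measure. The map $t\mapsto2x^{-1}\sin(xt/2)$ is $1$-Lipschitz, fixes $0$, and tends to the identity. Hence
\[
x^{-2}\,\E K_g\longrightarrow(2v-1)^2\,\E\psi(y)^2\qquad\text{in }L^1(dv\,dy).
\]
The same holds for $f$, and $x^{-2\alpha}W\to v^\alpha(1-v)^\alpha A(y)^2$ uniformly. Dividing \eqref{K} by $x^{2\alpha+3}$, we conclude that
\[
\E\psi(y)^2=\theta'(y)^2\qquad\text{for almost every }y\in(0,y_0).
\]

Now $\theta'$ has a fixed strict sign on $(0,\delta)$. The triangle inequality in the space of random variables therefore shows that the bracket in \eqref{cable} is nonnegative for $s,s'<y_0$. Taking $X=y_0$, we see that it vanishes for almost all $s,s'<\ell:=y_0/2$. Equality in the triangle inequality means that $\psi(s)/\theta'(s)$ does not depend on $s$. Thus, on $(0,\ell)$,
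\[
\Theta=\Theta_0+\xi\theta,
\]
where $\Theta_0$ and $\xi$ are real random variables and $\E\xi^2=1$.

\subsubsection{The multiple is a sign}
Let $\Psi(t)=t^2-4\sin^2(t/2)$. Then $\Psi\ge0$ and $\Psi(t)/t^4\to1/12$ as $t\to0$. Since $\E\xi^2=1$, for $x+y<\ell$ the identity \eqref{K} is equivalent to
\[
\int_0^xW\,\E\Psi(\xi\Delta_\theta)\,ds=\int_0^xW\Psi(\Delta_\theta)\,ds .
\]
Fix $x$, divide by $y^4$ and let $y\to0$. The right side tends to the positive number
\[
\frac1{12}\int_0^xA(s)^2A(s')^2(\theta'(s)-\theta'(s'))^4\,ds.
\]
By Fatou's lemma, the lower limit of the left side is at least $\E\xi^4$ times this number. So $\E\xi^4\le1=(\E\xi^2)^2$, and $\xi=\pm1$ almost surely. \qed

\subsection{Proof of Proposition \ref{C}}\label{proofC}
Take $\ell$ maximal, and suppose that it is finite. Put
\[
e(t)=\E g(\ell+t)-f(\ell+t).
\]
Since $|g|=|f|$, we have $\E|g-f|^2=-2\Re(\bar f(\E g-f))$. So we reach a contradiction once we show that $e=0$ on some interval $(0,\eta)$.

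Maximality implies that $\ell\in\supp f$. Let $J_0=(0,\min(\ell,\delta))$ and
\[
h_t(y)=\overline{f(y)f(\ell-y+t)},\qquad y\in J_0 .
\]
By \eqref{edge} and the condition on holes, $h_0$ is not zero almost everywhere. Choose a compact interval $J\subset J_0$ on which the real span of $\Re h_0$ and $\Im h_0$ has the same dimension as on $J_0$. Let $\eta$ be less than the distance from $J$ to the ends of $J_0$. The map $t\mapsto h_t$ is continuous into $L^2(J)$.

\subsubsection{A family of Volterra equations}
Fix $y\in J$ and put $w=g_y-f_y$. Then $w$ vanishes below $\ell-y$, so $w*\bar w$ vanishes below $\ell-y+\eta$. Also, since $\eta<y$,
\[
\E w(\ell-y+t)=e(t)\overline{f(\ell-y+t)},\qquad0<t<\eta .
\]
By \eqref{basic}, $\Re(\E w*\overline{f_y})=0$ below $\ell-y+\eta$.

For $0<s<\eta$ we have $\overline{f_y(s)}=\overline{f(y)}\,s^\alpha q(y,s)$, where
\[
q(y,s)=\rho(s)e^{\ii\theta(s)}\,\overline{f(y+s)}\big/\overline{f(y)}
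\]
is smooth, $q(y,0)=1$ and $\Im\partial_sq(y,0)=-\theta'(y)$. Apply Lemma \ref{abel} and cancel the convolution with the real function $s^\alpha$. For almost every $t\in(0,\eta)$ we obtain the identity
\begin{equation}\label{volterra}
\Re\Big[e(t)h_t(y)+\int_0^tk(y,t-v)\,e(v)h_v(y)\,dv\Big]=0\qquad\text{in }L^2(J),
\end{equation}
where $k$ is continuous and $\Im k(y,0)=-(\alpha+1)\theta'(y)$.

\subsubsection{The regular case}
Suppose that $\Re h_0$ and $\Im h_0$ are independent on $J$. For small $t$ we have $\|\Re(\zeta h_t)\|_{L^2(J)}\ge c|\zeta|$ for all $\zeta\in\CC$. So \eqref{volterra} gives $|e(t)|\le C\int_0^t|e|$, and $e=0$ near $0$ by Gronwall's inequality.

\subsubsection{The singular case}
Otherwise $h_0=\zeta r$ on $J_0$, where $|\zeta|=1$ and $r$ is a real function that is nonzero in $L^2(J)$. Since $h_t(y)=h_0(y-t)\overline{f(y)}/\overline{f(y-t)}$, we have
\[
h_t(y)=\zeta\,r_t(y)\,e^{-\ii(\theta(y)-\theta(y-t))},
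\]
where $r_t$ is real and $r_t\to r$ in $L^2(J)$ as $t\to0$.

Write $\zeta e=e_1+\ii e_2$ with real $e_1,e_2$, and let $He(t)=t^{-1}\int_0^te$ be the Hardy operator. Below, $o(1)$ denotes quantities that tend to $0$ with $\eta$, uniformly in $0<v<t<\eta$. In $L^2(J)$,
\begin{align*}
\Re[e(t)h_t]&=e_1(t)\,(r+o(1))+te_2(t)\,(r\theta'+o(1)),\\
\Re[k(\cdot,t-v)e(v)h_v]&=e_1(v)\,O(1)+e_2(v)\,((\alpha+1)r\theta'+o(1)).
\end{align*}
The functions $r$ and $r\theta'$ are independent on $J$, because $\theta'$ is injective. Insert these formulas into \eqref{volterra}, absorb the term $o(1)|e_1(t)|$, and divide by $t$. This gives
\begin{equation}\label{hardy}
\frac{|e_1|}{t}+\big|e_2+(\alpha+1)He_2\big|\le C\,H|e_1|+o(1)\big(|e_2|+H|e_2|\big)
\end{equation}
almost everywhere on $(0,\eta)$, with $C$ independent of $\eta$.

On $L^2(0,\eta)$, Hardy's inequality gives $\|H\|\le2$. Integration by parts gives
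\[
\int_0^\eta e_2\,He_2=\frac\eta2\big(He_2(\eta)\big)^2+\frac12\int_0^\eta(He_2)^2\ge0,
\]
and so $\|e_2+(\alpha+1)He_2\|\ge\|e_2\|$. Taking norms in \eqref{hardy}, we get
\[
\tfrac12\big(\eta^{-1}\|e_1\|+\|e_2\|\big)\le2C\|e_1\|+o(1)\|e_2\| .
\]
For small $\eta$ this forces $e_1=e_2=0$ on $(0,\eta)$. \qed

\section{A final remark}\label{sec5}
Theorem \ref{main1} classifies the exact coherent artifacts for complete traces and full spectra. We have not treated a coarse delay step $L>1$, nor spectra in $\CC^N$ with zeros. Theorem \ref{main2} gives a sufficient condition only. It does not cover unchirped edges, or edges at which the spectrum vanishes to infinite order. We do not know whether staircases are the only exceptions among one-sided spectra that are nonzero almost everywhere on an interval and zero outside it. Finally, by Proposition \ref{large}, any bound for $C_\z$ that is polynomial in $N$ needs a further assumption on the signal or on the train. Finding a natural one would turn the FROG error into a certificate of stability at realistic noise levels.

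\end{document}
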